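\documentclass{article}
\usepackage{amsmath,amsfonts}
\usepackage[english]{babel}
\def\Rbb{{\mathbb R}}
\def\E{{\bf E}}
\def\Ub{{\bf U}}
\def\ub{{\bf u}}
\def\n{\noindent}
\def\l{\lambda}
\def\D{{\cal D}}
\def\Ec{{\cal E}_\lambda}
\def\done{\ $\sqcup\mkern-12mu\sqcap$\medskip}

\begin{document}

\title{On the exact minimum of the symmetric multivariate Spearman's rho in dimensions $m\geq 16$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average of the lower and upper orthant versions of multivariate Spearman's rho is
studied. For every $m\geq 16$ its minimum over all $m$-variate copulas is found, and
the minimizers are shown to be precisely the copulas concentrated on an explicit set,
the union of a surface of codimension two and $2m$ arcs. The proof constructs uniform
random variables for which two different products are constant outside an unavoidable
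tail event. This description of the minimizers is shown to fail for $m=10$. The minimum
for $4\leq m\leq 15$ is not determined.
\end{abstract}

\section{Introduction}
To interpret a measure of association one needs its range and the distributions at the
ends of that range. For the multivariate versions of Spearman's rho the upper end is
simple: it equals one and corresponds to comonotone components. The lower end is harder,
because in dimensions above two no distribution is less concordant than all the others.

Let $\Ub=(U_1,\ldots,U_m)$ have components uniform on $(0,1)$. Its distribution $C$ will
be called a copula. Put
$$P(\ub)=\prod_{j=1}^m u_j,\qquad Q(\ub)=\prod_{j=1}^m(1-u_j),\qquad d_m=\frac1{m+1}-\frac1{2^m}.$$
The two orthant versions of Spearman's rho (see \cite{joe}, \cite{nel96}, \cite{ss}) are
$$s_m(C)=\frac{\E Q(\Ub)-2^{-m}}{d_m},\qquad w_m(C)=\frac{\E P(\Ub)-2^{-m}}{d_m}.$$
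A third version, $\nu_m(C)$, averages the bivariate coefficients and so depends on the
bivariate margins only. The reflection $\Ub\mapsto{\bf 1}-\Ub$ interchanges $s_m$ and $w_m$.
The axioms for a measure of concordance \cite{tay} require invariance under this
reflection, which leads to Nelsen's coefficient \cite{nel02}
$$\rho_m(C)=\frac{s_m(C)+w_m(C)}2 .$$

Nazarov and Stepanova \cite{ns} compared the tests of independence based on the sample
counterparts of $s_m$, $w_m$ and $\nu_m$. They worked with positive dependence and pointed
to the lack of a satisfactory notion of negative multivariate concordance. The lower bound
for $s_m$ quoted in \cite[Sec.~3]{ns} comes from the Fr\'echet inequality \cite{nel96} and is
not attained for $m\geq3$.

The minimum of $\E P$, and hence of $s_m$ and of $w_m$ separately, was found by Wang and Wang
\cite{ww11}; see also the survey \cite{pw}, the numerical study \cite{pre}, and the explicit
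primal and dual solutions for $m=3$ in \cite{gz}. In their solution $P$ is constant unless
one coordinate is very small. Their value bounds $\rho_m$ from below, and for $m\geq4$ it is
the best bound we know of. The minimum of $\rho_m$ is $-1$ for $m=2$ and $-1/2$ for $m=3$,
since $\rho_3=\nu_3$. Ahn and Fuchs \cite{af} showed that every minimizer of $\rho_m$ also
minimizes multivariate Kendall's tau. To our knowledge, neither the minimum of $\rho_m$ nor
a minimizer has been identified for any $m\geq4$.

The difficulty is that $P$ and $Q$ must be controlled together. One needs a constant sum of
the \emph{vectors} $(\log U_j,\log(1-U_j))$, whose common law lives on a curve, whereas
the existence theorems of \cite{ww11}, \cite{ww16} concern real summands.

In this paper the problem is solved for all $m\geq16$. There are numbers $\l$ and $a$ and
an algebraic function $\sigma$, given by explicit equations, such that a copula minimizes
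$\rho_m$ if and only if almost surely one of the following holds:
\begin{itemize}
\item $P=Q=\l$;
\item one coordinate of $\Ub$, or of ${\bf 1}-\Ub$, equals some $t<a$, and all the other
coordinates of that vector equal $\sigma(t)$.
\end{itemize}
The minimum is then a one-dimensional integral. It exceeds the Wang--Wang bound by an
exponentially small amount, but the extremal distributions are different: in these dimensions
no minimizer of $\rho_m$ minimizes $s_m$, $w_m$ or $\nu_m$.

The general form of the solution, a tail part and a part with constant product, follows
\cite{ww11}. Bounding a cost by a sum of univariate functions is the standard duality method
for fixed marginals \cite{gr}. The main new step is the construction of Section~4, which
reduces the vector problem to the scalar theorem of \cite{ww16}.

Section 2 defines the extremal set and Section 3 proves the lower bound. In Sections 4.1--4.3
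we construct a copula that attains it. The main result is the Theorem of Section 4.4.
Section 4.5 shows that some restriction on the dimension is necessary.

\section{Extremal set}

\subsection{Definition of the set}
Put $k=m-1$ and $\ell=m-2$. Fix $0<\l<2^{-m}$ and let $L=-2\log(2^m\l)>0$. We often describe
$\ub\in(0,1)^m$ by its logits $y_j=\log(u_j/(1-u_j))$. With
$$g(y)=2\log\cosh(y/2)$$
we have $g(y_j)=-\log(4u_j(1-u_j))$, so that
\begin{gather}\label{logit}
\sum_{j=1}^m y_j=\log\frac PQ,\qquad \sum_{j=1}^m g(y_j)=L+\log\frac{\l^2}{PQ}.
\end{gather}
Thus the surface $\Sigma=\{\ub:P=Q=\l\}$ is given by $\sum y_j=0$ and $\sum g(y_j)=L$.

Let $y_0$ be the positive root of $g(ky_0)+kg(y_0)=L$, and let $a<1/2<b$ have logits $-ky_0$
and $y_0$. Equivalently,
\begin{gather}\label{ab}
ab^k=(1-a)(1-b)^k=\l .
\end{gather}
Consider the rational function
\begin{gather}\label{tau}
\tau(s)=\frac{(1-s)^\ell-\l\left((1-s)^{-1}-s^{-1}\right)}{s^\ell+(1-s)^\ell},\qquad \frac12\leq s<1 .
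\end{gather}
The numerator decreases and has one zero, $b_1$, and the denominator increases. Hence $\tau$
decreases on $[1/2,b_1]$. With $p=ts^k$ and $q=(1-t)(1-s)^k$, the equation $t=\tau(s)$ is
equivalent to
\begin{gather}\label{foc}
\frac{\l-p}{s}=\frac{\l-q}{1-s}.
\end{gather}
In particular $\tau(b)=a$. Let $\sigma:[0,a]\to[b,b_1]$ be the inverse of $\tau$, and put
$$p(t)=t\sigma(t)^k,\qquad q(t)=(1-t)(1-\sigma(t))^k .$$
Differentiating (\ref{tau}) gives, at $s=\sigma(t)$,
\begin{gather}\label{der}
-\tau'(s)\left(s^\ell+(1-s)^\ell\right)=\frac{\ell q(t)+\l}{(1-s)^2}+\frac{\ell p(t)+\l}{s^2}.
\end{gather}

For $0\leq t<a$ we have
\begin{gather}\label{pq}
\l t/a\leq p(t)<\l,\qquad \l(2-1/b)\leq q(t)<\l .
\end{gather}
The lower bounds follow from $\sigma\geq b$ and (\ref{foc}). If an upper bound failed, then
(\ref{foc}) would give $p\geq\l$ and $q\geq\l$. By (\ref{ab}) this leads to the contradiction
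$$1=\sigma+(1-\sigma)\geq\l^{1/k}\left(t^{-1/k}+(1-t)^{-1/k}\right)
>\l^{1/k}\left(a^{-1/k}+(1-a)^{-1/k}\right)=1 .$$

Let $\Gamma$ be the union of the $2m$ arcs obtained from
$\{(t,\sigma(t),\ldots,\sigma(t)):0<t<a\}$ by permuting coordinates and by the reflection
$\ub\mapsto{\bf 1}-\ub$. The {\it extremal set} is
$$\Ec=\Sigma\cup\Gamma .$$

\subsection{Choice of the parameter}
Every copula satisfies $\E\log(PQ)=-2m$. This leads to the following equation for $\l$, in
which $a$, $p$ and $q$ also depend on $\l$:
\begin{gather}\label{lam}
m+\log\l=m\int_0^a\log\frac{\l^2}{p(t)q(t)}\,dt .
\end{gather}

\n\textbf{Lemma 1.} \textsl{Let $m\geq16$ and $e^{-m}\leq\l\leq1.003\,e^{-m}$. Then
\begin{gather}
1-e^{-1}<b<0.656,\qquad a\leq0.22\,(e-1)^{-k},\qquad b_1-b\leq\frac{0.9}{ek},\label{est1}\\
\log\frac{\l^2}{p(t)q(t)}\leq\log\frac at+0.9,\qquad 0<t<a,\label{est2}\\
k|\tau'(s)|\leq\delta:=7.1\,k^2a,\qquad b\leq s\leq b_1.\label{est3}
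\end{gather}
Equation {\rm(\ref{lam})} has a root in this range of $\l$.}

\medskip
\n\textbf{Proof.} By (\ref{ab}) and $a<1/2$ we have $e^{-m}<(1-b)^k<e^{-k}$. Hence
$1-e^{-1}<b<1-e^{-16/15}<0.656$ and $a=\l b^{-k}<2\cdot10^{-4}$. Using (\ref{ab}) again, we get
$1-b\leq e^{-1-0.996/k}$. The derivative of $\log(1-e^{-1-r})$ exceeds $0.524$ for
$0\leq r\leq1/15$. Therefore $b^k\geq(1-e^{-1})^ke^{0.52}$, and
$$a\leq1.003\,e^{-1.52}(e-1)^{-k}\leq0.22\,(e-1)^{-k}.$$
Since $2-1/b>0.418$, inequality (\ref{est2}) follows from (\ref{pq}). Likewise
$(1-b_1)^k=q(0)\geq0.418\,\l\geq e^{-0.9}(1-b)^k$, which gives the bound on $b_1-b$.
In particular $b_1<0.68$.

By (\ref{der}) and (\ref{pq}), $|\tau'(s)|\leq k\l s^{-\ell}((1-s)^{-2}+s^{-2})$. The right-hand
side decreases for $s\leq\ell/m$, hence on $[b,b_1]$. At $s=b$ it equals
$ka(b(1-b)^{-2}+b^{-1})\leq7.1\,ka$. This proves (\ref{est3}).

The right-hand side of (\ref{lam}) is positive. By (\ref{est2}) it is continuous in $\l$ and
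at most $1.9\,ma<0.002$. The left-hand side runs from $0$ to $\log1.003>0.002$, so a root
exists. \done

Until Section 4.5 we assume that $m\geq16$ and that $\l$ is any root of (\ref{lam}) in the range
of Lemma 1. Then
\begin{gather}\label{est4}
0.613\,m\leq L\leq0.614\,m,\qquad e^{-L/2}\leq1.003\,(2/e)^m<0.0074,\qquad y_0<0.65 .
\end{gather}

\section{Lower bound}
Let $h(v)=e^v-1-v$ and
$$H(\ub)=h\left(\log\frac{P(\ub)}\l\right)+h\left(\log\frac{Q(\ub)}\l\right).$$
The function $H$ is non-negative and vanishes exactly on $\Sigma$. Define $\psi$ on $(0,1)$ by
$$\psi(t)=\psi(1-t)=H(t,\sigma(t),\ldots,\sigma(t))\quad\mbox{for }0<t<a,\qquad \psi=0\ \mbox{ on }[a,1-a].$$
Since $0<h(-v)\leq v$ for $v>0$, inequalities (\ref{pq}) and (\ref{est2}) give
\begin{gather}\label{psi}
0<\psi(t)\leq\log(a/t)+0.9,\qquad 0<t<a .
\end{gather}

\n\textbf{Lemma 2.} \textsl{For all $\ub\in(0,1)^m$ we have $H(\ub)\geq\sum_{j=1}^m\psi(u_j)$,
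with equality if and only if $\ub\in\Ec$.}

\medskip
\n\textbf{Proof.} Call a coordinate {\it extreme} if it lies outside $[a,1-a]$. If no coordinate
is extreme, the assertion is clear.

Let $u_1=t<a$ and $s=\sigma(t)$. Denote the common value of the two sides of (\ref{foc}) by
$\l\kappa$; by (\ref{pq}), $\kappa>0$. By convexity of $h$,
\begin{eqnarray}
H(\ub)-\psi(t)&\geq&\left(\frac p\l-1\right)\log\frac Pp+\left(\frac q\l-1\right)\log\frac Qq\nonumber\\
&=&\kappa\sum_{j=2}^m\left(s\log\frac s{u_j}+(1-s)\log\frac{1-s}{1-u_j}\right)\geq0 .\label{kl}
\end{eqnarray}
Each summand is a Kullback--Leibler divergence, so $H(\ub)=\psi(t)$ exactly when
$u_2=\cdots=u_m=s$. By symmetry this settles the case of one extreme coordinate. It also shows
that points of $\Sigma$ have no extreme coordinates. Points of $\Gamma$ have exactly one.

Now let at least two coordinates be extreme. By (\ref{psi}), each extreme coordinate satisfies
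$g(y_j)-\psi(u_j)\geq\log(1/(4a))-0.9>0$. Since $h(v)\geq-v-1$, formula (\ref{logit}) gives
$H\geq\sum g(y_j)-L-2$. Therefore
$$H-\sum_j\psi(u_j)\geq2\log\frac1{4a}-L-3.8=2\log\frac{(2b)^k}2-3.8>0,$$
because $(2b)^k\geq1.264^{15}>33$. \done

We have $P+Q=\l(2+\log(PQ/\l^2)+H)$. Hence for every copula
\begin{gather}\label{id}
\E\,\frac{P+Q}2=\l\left(1-m-\log\l+m\int_0^a\psi(t)\,dt\right)
+\frac\l2\,\E\Big(H(\Ub)-\sum_j\psi(U_j)\Big).
\end{gather}
The first term does not depend on the copula. The second is non-negative and vanishes exactly
when the copula is concentrated on $\Ec$. It remains to prove that such a copula exists.

\section{Attainment of the bound}

\subsection{Reduction to a scalar problem}
A {\it scheme} is a finite measure on $(0,1)^m$. Its {\it load} is the average over $j$ of its
images under $\ub\mapsto|2u_j-1|$. A scheme and its load have the same total mass. It suffices
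to find schemes concentrated on $\Ec$ whose loads add up to Lebesgue measure on $(0,1)$.
Indeed, their sum is then a probability measure. A uniform random permutation of the
coordinates, followed by a reflection with probability $1/2$, preserves $\Ec$ and makes all
margins uniform.

We measure the size of a coordinate on three scales:
$$y\geq0,\qquad x=\tanh(y/2)=g'(y),\qquad v=g(y)=-\log(1-x^2).$$
Here $y$ is the absolute logit and $x=|2u-1|$. Note that
$$g''=\frac{1-x^2}2=\frac{e^{-g}}2,\qquad g'''=-g'g'',\qquad \frac{g'}{g''}=\sinh y .$$
A measure with density $\theta$ in $x$ has density $f=\theta g''$ in $y$ and
$\phi=\theta(1-x^2)/(2x)$ in $v$. Put $\D\theta=-2x^2\,d\phi/dx$. On the three scales,
\begin{gather}\label{D}
\D\theta=(1+x^2)\theta-x(1-x^2)\theta'(x)=2f-2f'(y)\sinh y=-4x^3e^v\phi'(v).
\end{gather}

We shall use the following result.

\medskip
\n\textbf{Proposition} (Wang and Wang \cite[Th.~3.2]{ww16})\textbf{.} \textsl{Let distributions
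$F_1,\ldots,F_d$ have non-increasing densities on their supports $[0,c_i]$, and means $\mu_i$.
If $\max c_i\leq\sum\mu_i$, then there are random variables $V_i\sim F_i$ whose sum is almost
surely constant.}

\medskip
The criterion in \cite{ww16} also requires $\sum\mu_i\leq\sum c_i-\max c_i$. This follows from
our hypothesis because $\mu_i\leq c_i/2$. The densities may be unbounded at zero: flatten them
near zero, which does not decrease the means, and take a weak limit.

We use four schemes. The first two use up all large values of $x$. The third corrects the
density that remains, so that it decreases on the $v$-scale. The fourth disposes of this
remainder by the Proposition.

\subsection{Large coordinates}
Put $x_0=2b-1$ and $x_1=2b_1-1$. By (\ref{est1}), $0.26<x_0<0.312$ and $x_1-x_0<0.045$.
Define $y_*>0$ by $g(y_*)=L/2$ and let $x_*=g'(y_*)$. By (\ref{est4}), $x_*>0.99$.

\medskip
\n{\it Scheme 1} gives weight $2m\,dt$ to the point $(t,\sigma(t),\ldots,\sigma(t))$, $0<t<a$.
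The first coordinate contributes Lebesgue measure on $(1-2a,1)$ to the load. By (\ref{est3}),
the others contribute the density
$$\theta_1(x)=k|\tau'((1+x)/2)|\leq\delta\quad\mbox{on }[x_0,x_1],$$
which we extend by zero elsewhere.

\medskip
\n{\it Scheme 2.} For $0\leq w\leq y_0$ define $z=z(w)>0$ and $y=y(w)$ by
\begin{gather}\label{curve}
y=z+\ell w,\qquad g(y)+g(z)+\ell g(w)=L .
\end{gather}
Then $z$ decreases from $y_*$ to $y_0$, and the point with logits $(-y,z,w,\ldots,w)$ lies on
$\Sigma$. Write $Y,Z,W$ for $g'(y),g'(z),g'(w)$, and let $r=(Z-W)/(Y+Z)$. Differentiation in
$w$ gives
\begin{gather}\label{ode}
y'=\ell r,\qquad z'=-\ell(1-r),\qquad
r'=-\frac{\ell(1-r)^2g''(z)+g''(w)+\ell r^2g''(y)}{Y+Z}.
\end{gather}
So $r$ decreases from $1/2$ to $0$, and $Y$ increases from $x_*$ to $g'(ky_0)=1-2a$.

Scheme 2 gives this curve the weight $m\,dY$. The first coordinate contributes Lebesgue measure
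on $(x_*,1-2a)$. Let $\theta_2$ be the density contributed by the other coordinates. It comes
from $w$ on $(0,x_0)$ and from $z$ on $(x_0,x_*)$.

\medskip
\n\textbf{Lemma 3.} \textsl{The density $\theta_2$ is continuous on $[0,x_*]$. On $[x_0,x_*]$ it
increases from $0$ to $1$ and satisfies $\theta_2\leq e^{v-L/2}$. On $(0,x_0)$,}
$$\D\theta_2\leq0.504\,\ell^2(2/e)^m+3.2\,\ell^3a\,x .$$

\n\textbf{Proof.} At the point $x=Z$,
$$\theta_2=-\frac{dY}{dZ}=e^{g(z)-g(y)}\frac r{1-r}.$$
As $z$ grows, $y$ decreases to $y_*$ and $r$ increases from $0$ to $1/2$. This proves the
assertions on $[x_0,x_*]$.

At the point $x=W$ the density on the logit scale is $f(w)=\ell\,dY/dw=\ell^2g''(y)r$, which
vanishes at $w=y_0$. By (\ref{D}) and (\ref{ode}), $\D\theta_2=A+B$, where
\begin{gather*}
A=2\ell^2g''(y)\left[\frac Z{Y+Z}+\ell r^2\left(Y+\frac{g''(y)}{Y+Z}\right)\sinh w\right],\\
B=\frac{2\ell^3(1-r)^2g''(y)g''(z)\sinh w}{Y+Z}.
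\end{gather*}
We have $Z\leq Y$ and $Y+Z\geq x_*+x_0>1.25$. Hence the inner parenthesis in $A$ is at most
$Y+(1-Y^2)/2\leq1$. Also $r\leq1/2$ and $\sinh w\leq1.08\,w$. Put $\eta=\ell rw$. Since $r$
decreases, $g(y)-L/2=\int_0^w\ell Yr\geq0.99\,\eta$. Thus
$$A\leq\frac{\ell^2}2e^{-L/2}\,(1+1.08\,\eta)e^{-0.99\,\eta}
\leq0.502\,\ell^2e^{-L/2}\leq0.504\,\ell^2(2/e)^m .$$
Next, $4g''(y)g''(z)=e^{\ell g(w)-L}$ by (\ref{curve}), and $\sinh w=2We^{g(w)}$. Therefore
$$B\leq0.8\,\ell^3We^{kg(w)-L}\leq0.8\,\ell^3We^{-g(ky_0)}\leq3.2\,\ell^3aW,$$
since $e^{-g(ky_0)}=4a(1-a)$. \done

Schemes 1 and 2 together have mass $m(1-x_*)\leq me^{-L/2}<0.12$. Put $\pi=1-m(1-x_*)$.

\subsection{Remaining coordinates}
The other two schemes are built from {\it blocks} whose logits sum to zero. The {\it cost} of a
block is the sum of $g$ over its logits. By (\ref{logit}), a vector made of blocks lies on
$\Sigma$ exactly when the total cost is $L$.

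Let $\varepsilon=0$ for even $m$ and $\varepsilon=1$ for odd $m$. Each vector will consist of
$N=(m-3\varepsilon)/2$ pairs $(y,-y)$, of cost $2v$ each, and $\varepsilon$ triples $(-2w,w,w)$.
In a triple, $w$ always has density $1-w/2$ on $[0,2]$. The cost $g(2w)+2g(w)$ is convex and
increasing in $w$, so it has a non-increasing density. Since $g(y)\leq y^2/4$, this cost is at
most $6$ and its mean $\gamma$ is at most $1$. For even $m$ put $\gamma=0$.

Schemes 3 and 4 will have total mass $\pi$. Their triples then contribute a load $\theta_T$
whose density in $y$ is
$$\frac{\varepsilon\pi}m\left((2-y)_++\frac12(1-y/4)_+\right).$$
It vanishes for $v\geq2.66$, because $g(4)<2.66$. With $\Delta=\sinh y-y$, formula (\ref{D}) gives
$$\D\theta_T=\frac{\varepsilon\pi}m\Big((4+2\Delta)\,\mathbb I(y<2)+(1+\Delta/4)\,\mathbb I(y<4)\Big).$$
Since $m\geq17$ when $\varepsilon=1$, and $y_0<0.65$, we obtain
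\begin{gather}\label{T}
\D\theta_T\leq0.301\,\varepsilon\ \mbox{ on }(0,x_0),\qquad \D\theta_T\leq0.51\,\varepsilon\ \mbox{ on }(0,1).
\end{gather}

\n{\it Scheme 3.} Let $\chi$ equal $1$ on $[x_0,x_1]$, decrease linearly to $0$ on
$[x_1,x_1+0.1]$, and vanish elsewhere. Its support lies in $[0,0.46]$, so by (\ref{D})
\begin{gather}\label{chi}
\D\chi\leq5.1\quad\mbox{for }x>x_0 .
\end{gather}
The function $\omega=\delta\chi-\theta_1$ is non-negative, and $\int\omega\leq0.095\,\delta$.

Give the first pair the size $x=\xi$ with weight $(m/2)\,\omega(\xi)\,d\xi$, so that its load is
$\omega$. Its cost is $c(\xi)=-2\log(1-\xi^2)<0.48$. Put
$$\mu=\mu(\xi)=\frac{L-c(\xi)-\gamma}{2(N-1)} .$$
The denominator is $m-2$ for even $m$ and $m-5$ for odd $m$, so $0.6\leq\mu\leq0.87$ by
(\ref{est4}). For each of the other $N-1$ pairs let $v$ have the density
$2(3\mu-v)_+/(9\mu^2)$, whose mean is $\mu$.

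Given $\xi$, the costs of these pairs and of the triple, if present, have non-increasing
densities and are at most $6$. Their means add up to $L-c(\xi)>6$. By the Proposition they can
be coupled so that the total cost, including the first pair, is $L$. The admissible couplings
form a non-empty compact set with closed graph in $\xi$, so they can be selected measurably.
This defines a scheme on $\Sigma$ of mass $\pi_3\leq0.0475\,m\delta<0.08$.

Let $\theta_3$ be the load of the last $N-1$ pairs. Its density in $v$ is
$$(N-1)\int\frac{2(3\mu(\xi)-v)_+}{9\mu(\xi)^2}\,\omega(\xi)\,d\xi ,$$
and it vanishes for $v\geq2.61$. Since $e^{3\mu}/\mu^2\leq18$ on $[0.6,0.87]$, the last
expression in (\ref{D}) gives
\begin{gather}\label{three}
\D\theta_3\leq16(N-1)x^3\int\omega\leq1.52\,(N-1)\delta\,x^3 .
\end{gather}

As $\theta_1+\omega=\delta\chi$, the density left for the pairs of Scheme 4 is
$$R=1-\theta_2-\delta\chi-\theta_3-\theta_T\quad\mbox{on }(0,x_*).$$

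\n\textbf{Lemma 4.} \textsl{The density in $v$ that corresponds to $R$ is non-negative and
non-increasing on $(0,L/2)$.}

\medskip
\n\textbf{Proof.} This density is locally absolutely continuous apart from a downward jump at
$x_0$. By Lemma 3 it tends to zero as $x\to x_*$. So it suffices to show that $\D R\geq0$ almost
everywhere. Replace $a$ by its bound in (\ref{est1}). The following quantities then decrease as
$m$ runs through each parity class, so it is enough to evaluate them at $m=16$ and $m=17$:
$$\begin{array}{l|cccc}
\mbox{upper bound for}&0.504\,\ell^2(2/e)^m&3.2\,\ell^3a&5.1\,\delta&1.52\,(N-1)\delta\\ \hline
\mbox{even }m\geq16&0.73&0.58&0.54&1.12\\
\mbox{odd }m\geq17&0.616&0.42&0.36&0.64
\end{array}$$
We combine these bounds with $\D1=1+x^2$, Lemma 3 and (\ref{T})--(\ref{three}).

Let $x<x_0$. Then $\chi=0$ and $x^3<0.031$. For even and odd $m$, respectively,
\begin{eqnarray*}
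\D R&\geq&1-0.73+(x^2-0.58\,x)-1.12\,x^3\ \geq\ 0.27-0.085-0.035>0,\\
\D R&\geq&1-0.616-0.301+(x^2-0.42\,x)-0.64\,x^3\ \geq\ 0.083-0.045-0.02>0 .
\end{eqnarray*}

Let $x>x_0$. Since $\theta_2$ increases, $\D(1-\theta_2)\geq(1+x^2)(1-\theta_2)\geq0$. For
$v\geq2.66$ the other terms of $R$ vanish. For $v<2.66$ we have
$\theta_2\leq0.0074\,e^{2.66}<0.11$. For even and odd $m$, respectively,
\begin{eqnarray*}
\D R&\geq&0.89(1+x^2)-0.54-1.12\,x^3>0,\\
\D R&\geq&0.89(1+x^2)-0.36-0.51-0.64\,x^3>0 .
\end{eqnarray*}
This covers all cases. \done

\n\textbf{Lemma 5.} \textsl{There is a copula concentrated on $\Ec$ that is invariant under
permutations of the coordinates and under the reflection.}

\medskip
\n\textbf{Proof.} {\it Scheme 4} has mass $\pi_4=\pi-\pi_3>0$. Comparing total masses, we get
$$\int R=1-(1-\pi_4)-\frac{3\varepsilon\pi_4}m=\frac{2N\pi_4}m .$$
In each of the $N$ pairs let $x$ have the density $R/\int R$, and add a triple if $m$ is odd.
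However these blocks are coupled, the loads of the four schemes add up to Lebesgue measure.

Let $\bar L$ be the sum of the mean costs of the blocks in Scheme 4. We integrate $\sum g(y_j)$
over all four schemes in two ways. From the load we get
$-m\int_0^1\log(1-x^2)\,dx=2m(1-\log2)$. From (\ref{logit}) we get
$$(1-\pi_4)L+2m\int_0^a\log\frac{\l^2}{pq}\,dt+\pi_4\bar L .$$
By (\ref{lam}) the middle term equals $2m(1-\log2)-L$. Hence $\bar L=L$.

Each block has cost at most $L$, and by Lemma 4 each cost has a non-increasing density.
The Proposition gives a coupling with total cost $L$, which puts Scheme 4 on $\Sigma$.
The symmetrization of Section 4.1 finishes the construction. \done

\subsection{Least concordant distributions}
We can now state the solution. Recall that $a$ is given by (\ref{ab}), that $\sigma$ is the
inverse of (\ref{tau}), and that $\Ec$ is defined in Section 2.1.

\bigskip
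\n\textbf{Theorem.} \textsl{Let $m\geq16$. Then equation {\rm(\ref{lam})} has exactly one root
$\l$ in $[e^{-m},1.003\,e^{-m}]$, and
$$\min_C\rho_m(C)=\frac{m+1}{2^m-(m+1)}\left(2^m\Lambda_m-1\right),$$
where
\begin{gather}\label{min}
\Lambda_m=(1-2ma)\l+m\int_0^a\left(t\sigma(t)^{m-1}+(1-t)(1-\sigma(t))^{m-1}\right)dt .
\end{gather}
A copula attains the minimum if and only if it is concentrated on $\Ec$.}

\bigskip
\n\textbf{Proof.} Take any root in the stated interval; one exists by Lemma 1. By (\ref{id}) and
Lemmas 2 and 5, the minimizers are exactly the copulas concentrated on $\Ec$.

Under such a copula the $2m$ events $\{U_j<a\}$, $\{U_j>1-a\}$ are almost surely disjoint.
On each of them $P+Q=p(t)+q(t)$, where $t=\min(U_j,1-U_j)$. Outside them $P=Q=\l$. Hence
$\E(P+Q)/2=\Lambda_m$. Finally, every minimizer has $P=\l$ with probability $1-2ma>1/2$.
This cannot hold for two values of $\l$, so the root is unique. \done

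\n\textbf{Corollary 1.} \textsl{For $m\geq16$ no minimizer of $\rho_m$ minimizes $s_m$, $w_m$ or
$\nu_m$. In particular, no copula minimizes both $s_m$ and $w_m$, and
$\min\rho_m>\min s_m=\min w_m$.}

\medskip
\n\textbf{Proof.} If a copula minimizes $\E P$, then $U_1$ and $U_2\cdots U_m$ are countermonotone,
since otherwise recoupling $U_1$ would decrease $\E P$. So $P$ is almost surely a function of
$U_1$. Now take a minimizer of $\rho_m$ and condition on $U_1=s\in(b,b_1)$. Then $\Ub\in\Gamma$,
and hence $P<\l$, with probability $k|\tau'(s)|\in(0,1)$. Otherwise $P=\l$. Thus $P$ is not a
function of $U_1$. The same argument applies to $Q$.

The minimizers of $\nu_m$ are the copulas with $\sum U_j=m/2$, which exist by the Proposition.
On the arc $(t,\sigma(t),\ldots,\sigma(t))$ the sum exceeds $kb>m/2$. \done

\n\textbf{Corollary 2.} \textsl{Let $c=1/(e-1)$. As $m\to\infty$,
$$\Lambda_m=e^{-m}\left(1+(K+o(1))\frac m{(e-1)^m}\right),$$
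where $K=c^{-1}e^{-1-c}\int_0^1r(1-c+cr)^c\,dr\approx0.155$.}

\medskip
\n\textbf{Proof.} By (\ref{lam}) and (\ref{est2}), $m+\log\l=O(ma)$. Hence (\ref{id}) gives
$$e^m\Lambda_m=1+m\int_0^a\psi(t)\,dt+O(m^2a^2).$$
From (\ref{ab}) we get $1-b=e^{-1-(1+o(1))/k}$, and so $a\sim e^{-1-c}c^{k}$.

Put $\hat p=p/\l$ and $\hat q=q/\l$. By (\ref{foc}), $\psi'(t)=(\hat p-1)/t-(\hat q-1)/(1-t)$.
Integration by parts gives $\int_0^a\psi=\int_0^a(1-\hat p)\,dt+O(a^2)$. Further,
$$\hat p=\frac ta\left(\frac\sigma b\right)^k,\qquad \hat q=\frac{1-t}{1-a}\left(\frac{1-\sigma}{1-b}\right)^k .$$
Since $\sigma-b=O(1/k)$ and $(1-b)/b\to c$, it follows that $t/a=\hat p\,\hat q^{\,c}+o(1)$
uniformly in $t$. By (\ref{foc}), $\hat q=1-c+c\hat p+o(1)$. Thus $\hat p=G^{-1}(t/a)+o(1)$ with
$G(r)=r(1-c+cr)^c$, and $a^{-1}\int_0^a\psi\to\int_0^1(1-G^{-1})=\int_0^1G$. \done

For comparison, the minimum of $\E P$ alone is $e^{-m}(1+O(me^{-m}))$ by \cite{ww11}.

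\medskip
\n\textbf{Remark 1.} The copula of Lemma 5 is radially symmetric, so $s_m=w_m$ for it. Hence for
$m\geq16$ the Theorem also gives the minimum of $\max(s_m,w_m)$ over all copulas, and the minimum
of $s_m$ over radially symmetric copulas.

\medskip
\n\textbf{Remark 2.} Let $S_{m,n}$ and $W_{m,n}$ be the rank statistics of \cite{ns} that estimate
$s_m$ and $w_m$. For fixed $m\geq16$, the least possible value of $(S_{m,n}+W_{m,n})/2$ tends to
the minimum in the Theorem as $n\to\infty$. Indeed, every weak limit of empirical measures of
normalized ranks is a copula, and sampling from a minimizer gives the reverse inequality.

\subsection{Examples}

\n\textbf{Example 1.} For $m=16$ we have $a\approx6.3\cdot10^{-5}$, $b\approx0.656$ and
$b_1\approx0.671$. Under any minimizer, both products equal $\l$ with probability about $0.998$.
When one coordinate falls below $a$, the other fifteen share a common value between $b$ and $b_1$.
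As $m$ grows this value tends to $1-1/e$. In the solution of \cite{ww11} for $\E P$, the
companions of a very small coordinate are instead close to $1$.

\medskip
\n\textbf{Example 2.} For $m=10$ no copula is concentrated on $\Ec$, for any $\l\in(0,2^{-10})$.
Suppose that one is. We use only Section 2.1 and (\ref{kl}), which need no restriction on $\l$.

On $\Ec$ we have $P\leq\l$, so $\log\l\geq\E\log P=-10$. By (\ref{ab}) and (\ref{tau}) this gives
$b\leq1-e^{-10/9}$ and $b_1<0.7$. With $a'=\min(a,0.3)$, every point of $\Ec$ has at most one
coordinate outside $[a',1-a']$. Hence $20a'\leq1$, and so $a'=a$. Therefore $U_j<a$ forces
$U_1=\sigma(U_j)$ for each $j\geq2$. These nine disjoint events contribute the density $9|\tau'|$
to the law of $U_1$ on $(b,b_1)$, so $9|\tau'(b)|\leq1$. On the other hand, by (\ref{der}),
$$9|\tau'(b)|=81\,\l\,\frac{(1-b)^{-2}+b^{-2}}{b^8+(1-b)^8}.$$
In terms of $\zeta=(2b-1)^2\leq0.117$, the fraction is a constant multiple of
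$$\frac{1+\zeta}{(1-\zeta)^2(1+28\zeta+70\zeta^2+28\zeta^3+\zeta^4)},$$
which decreases on $[0,0.117]$. Substituting $\l=e^{-10}$ and $b=1-e^{-10/9}$, we get
$9|\tau'(b)|>1.02$, a contradiction.

\medskip
Thus the least $m_0$ such that the description of the minimizers holds for all $m\geq m_0$ lies
between $11$ and $16$. We have not determined $m_0$, nor the minimum of $\rho_m$ for
$4\leq m\leq15$.

\end{document}
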